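# Decentralized computation over noisy, energy-constrained networks: Replacing transmit energy by polynomially many bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that solve an optimization problem over noisy links can spread their energy over arbitrarily many weak transmissions, each adapted to everything heard so far. We ask how much this can gain over exchanging bits. For Gaussian links without feedback, we prove that the gain is at most polynomial, whatever the problem. Every two-node protocol with energy $\mathsf E$, measured in units of the noise variance, can be simulated to constant total variation distance with $\widetilde{\mathcal O}(\mathsf E^6)$ noiseless bits. The bound does not depend on the number of iterations, the dimension or the inputs. For $n$ nodes the exponent is $2n+2$. Earlier simulations for arbitrary inputs are either exponential in $\mathsf E$ or grow with the length of the protocol.

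The theorem relies on the channel noise being hidden from the transmitter, and this is essential. We give a class of consensus optimization problems that can be solved with energy $\mathcal O(q)$ when transmitters observe the channel outputs. The same class needs energy $2^{\Omega(q)}$ when they do not, or when they observe the outputs through slight Gaussian noise. The main tool is a dimension-free Poincaré-type inequality for protocols whose nodes run on batteries with random charge.

**Index Terms.** Decentralized optimization; Additive channel noise; Power control; Interactive compression; Feedback.

## I. Introduction

Wireless devices that learn from distributed data pay for communication in energy, while the theory of distributed computation mostly counts bits. For sending a long message, the two resources are interchangeable at a fixed rate. An optimization algorithm is a dialogue, however. Its nodes may exchange signals far too weak to decode and react to them immediately, for as many iterations as they like. It is not evident that a short exchange of bits can reproduce such a dialogue.

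Saha, Rini, Rao and Goldsmith [1] study decentralized optimization with both resources present. They distinguish quantization noise, which the transmitter knows and can correct, from channel noise, which it does not know. They counter the latter with power control and obtain a trade-off between power and convergence rate, whose optimality they leave open. Their work raises two questions that concern all algorithms.

1. Can adaptive power control, given unlimited time, solve a problem with far less energy than the number of bits the problem requires?
2. How much does it matter that the noise is unknown to the transmitter?

We answer both. On any fixed network with Gaussian links, energy and bits are polynomially equivalent. If the transmitter learns the noise exactly, the required energy can fall exponentially.

### A. Relevant prior work

The communication cost of convex optimization has been studied in bits [2] and in rounds [3]. Jha, Mayekar and Tyagi [4] compare analog and coded transmission of subgradients over a Gaussian channel. These works concern particular problem classes.

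For message transmission, the price of a bit is given by the capacity per unit cost [5]. Feedback leaves this price unchanged asymptotically, although it helps with short messages [6]. Network equivalence [7] replaces noisy links by bit pipes without changing the capacity region. It amortizes over many parallel copies, so it does not apply to a single run of an interactive algorithm. In the opposite direction, Schulman [8] simulates two-party bit protocols over a noisy channel with constant overhead.

The closest work is on interactive compression. Braverman and Mao [9] define an energy cost for two-party protocols over binary channels with adjustable noise and noiseless feedback. They prove that it is equivalent to *external information*, the information that the transcript carries about the inputs. A Gaussian protocol of energy $\mathsf E$ also has external information $\mathcal O(\mathsf E)$.

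A two-party protocol with external information $I$ and length $N$ can be simulated, with constant error, using any of the following numbers of bits:

- $2^{\mathcal O(I)}$, by Braverman [10];
- $I\cdot\mathrm{polylog}\,N$, by Barak, Braverman, Chen and Rao [11];
- $\mathrm{poly}(I)\cdot\log\log N$, by Braverman and Kol [12].

For independent inputs there are polynomial bounds that do not involve $N$ [13], [14]. In general there are none. Ganor, Kol and Raz [15] proved that a task proposed by Braverman [16] needs exponentially more bits than external information. A polynomial bound in terms of energy therefore cannot follow from the information bound alone.

Our proof borrows several ideas. Cutting a protocol into pieces of bounded divergence comes from [11], and simulating a channel by selecting among shared samples comes from [17]. Mixing over partial executions is a form of simulated tempering [18], close to the backtracking walk of Sinclair and Jerrum [19]. Adding Gaussian noise and then resampling from the posterior is the proximal sampler of Lee, Shen and Tian [20]. That noise in a feedback link can destroy its benefits is known for message transmission [21].

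### B. Our contributions

1. We simulate any Gaussian protocol without feedback using a number of bits that is polynomial in its energy and independent of its length (Thm. 1). The simulation reproduces the joint law of all received signals, for every input.
2. We deduce that minimum energy and minimum communication are polynomially equivalent for every task on a fixed network. We also obtain a cut-set bound that does not depend on the network size (Thm. 2).
3. Combining Thm. 1 with the bit lower bound of [15], we show that noiseless feedback can reduce the energy of decentralized optimization exponentially. Feedback with a fixed positive noise level reduces it at most polynomially (Thm. 3).

### C. Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and TV denotes total variation distance. The symbols $C,C_0,c$ denote positive absolute constants, and the value of $C$ may change between occurrences. All functions are assumed measurable.

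### D. Organization of the paper

Sec. II gives the model and Sec. III the tools. Sec. IV describes the simulation. The results are stated in Sec. V and their proofs are outlined in Sec. VI. Secs. VII and VIII discuss limitations and conclude. Complete proofs are in the appendices.

## II. System model

### A. Decentralized optimization setting

There are $n\ge2$ nodes on a connected undirected graph, and $\mathcal N(i)$ is the set of neighbors of node $i$. In the motivating problem, node $i$ holds a convex loss $f_i$ on a set $\mathcal X$. The nodes must output nearly equal points $\hat{\mathbf x}_i\in\mathcal X$ that nearly minimize $f=\frac1n\sum_i f_i$.

Our results hold for any *task* $\mathcal T$, meaning a rule that assigns a set of acceptable output tuples to each allowed tuple of inputs. Nodes have private and shared randomness, and local computation is unrestricted.

### B. Communication setting

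At iteration $k\in[K]$, node $j$ sends $\mathbf s_{ij}(k)\in\mathbb R^d$ to each neighbor $i$, which receives

$$\mathbf r_{ij}(k)=\mathbf s_{ij}(k)+\mathbf n_{ij}(k). \tag{1}$$

The noise coordinates are independent centered Gaussians of variance $\sigma^2>0$, independent of the inputs and of the nodes' randomness.

**Assumption 1 (No feedback).** The signal $\mathbf s_{ij}(k)$ is a function of node $j$'s input, the randomness available to it, and the vectors that it *received* before iteration $k$.

**Assumption 2 (Energy).** For every node $j$ and all values of these arguments,

$$\sum_{k\in[K]}\sum_{i\in\mathcal N(j)}\|\mathbf s_{ij}(k)\|^2\le\sigma^2\mathsf E .$$

We call such a scheme a *Gaussian protocol of energy $\mathsf E$*. The horizon $K$ and the dimension $d$ are arbitrary. A receiver may report what it heard over the reverse link, but must pay for that transmission.

A *digital protocol* sends noiseless bits over the same graph, on a schedule that depends only on the shared randomness. Its cost is the maximum total number of bits sent.

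### C. Performance evaluation

Let $\mathsf E(\mathcal T,\nu)$ be the infimum of the energies of Gaussian protocols that solve $\mathcal T$ with probability at least $1-\nu$ on every input. Let $\mathsf B(\mathcal T,\nu)$ be the least cost of a digital protocol that does so. Our goal is to compare these quantities.

## III. Preliminaries

### A. Scalar form of a protocol

Fix the inputs and all the randomness of a Gaussian protocol, apart from the channel noise. Put $J=\max\{2,\lceil\mathsf E\rceil\}$.

Replace each transmitted real number $s$ by $J$ channel uses with amplitude $s/(\sigma\sqrt J)$ and unit noise variance. The receiver multiplies the sum of the $J$ outputs by $\sigma/\sqrt J$, which reproduces (1). Listing all these uses in order of iteration gives

$$z_t=s_t+(\text{standard Gaussian noise}),\qquad t\in[N].$$

Let $O_j$ be the set of uses sent by node $j$, and $I_j$ the set it receives. Each of the families $(O_j)$ and $(I_j)$ partitions $[N]$. For $t\in O_j$, the amplitude $s_t$ is a function of $(z_{t'}:t'\in I_j,\ t'<t)$, and node $j$ knows this function. For every $z\in\mathbb R^N$,

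$$s_t^2\le1,\qquad e_j(t):=\sum_{t'\in O_j,\ t'\le t}s_{t'}^2\le J. \tag{2}$$

We write $\mu$ for the law of the transcript $z$.

### B. Gaussian likelihood ratios and variances

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $\mathcal F_t$ be generated by $z_1,\dots,z_t$. A sequence $v$ is *predictable* if each $v_t$ is $\mathcal F_{t-1}$-measurable. For such $v$, define

$$\Lambda(v)=\exp\big(\langle v,z\rangle-\tfrac12\|v\|^2\big).$$

Multiplying conditional densities shows that $\Lambda(v)\gamma$ is the law of the transcript when the amplitudes are $v_t$. In particular, for a stopping time $\rho\le N$,

$$\mathbb E_\gamma\Lambda(v)=1,\qquad \mathbb E_\gamma[\Lambda(v)\mid\mathcal F_\rho]=\Lambda\big((v_t\mathbf 1\{t\le\rho\})_t\big). \tag{3}$$

We also use the identity

$$\Lambda(v)\Lambda(v')=\Lambda(v+v')\,e^{\langle v,v'\rangle}. \tag{4}$$

**Lemma 1.** *Let $g$ be a standard Gaussian vector whose coordinates are partitioned into $n$ blocks. Let $\xi_i$ be independent of $g$, standard Gaussian on block $i$, and zero elsewhere. For $\delta>0$ and bounded functions $h,\varphi_1,\dots,\varphi_n$,*

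$$\operatorname{Var}h(g)\le(1+\delta^{-2})\sum_{i\in[n]}\mathbb E\big(h(g)-\varphi_i(g+\delta\xi_i)\big)^2 .$$

*Proof.* By the Efron–Stein inequality, $\operatorname{Var}h(g)$ is at most the sum over $i$ of the expected variance given all blocks except block $i$. Fix those other blocks. The Hermite expansion gives

$$\operatorname{Var}\mathbb E[h(g)\mid g+\delta\xi_i]\le(1+\delta^2)^{-1}\operatorname{Var}h(g).$$

Every predictor based on $g+\delta\xi_i$ therefore has mean squared error at least $\frac{\delta^2}{1+\delta^2}\operatorname{Var}h(g)$. ∎

### C. Implementation challenges

The density $d\mu/d\gamma$ is a product of $n$ factors, one known to each node. The nodes could test shared samples from $\gamma$ until all accept, but this can take exponentially many trials.

The usual remedy is to sample the transcript in pieces of constant energy. This requires the nodes to agree on where each piece ends. The endpoints depend on private data, and even comparing two of them has a cost that grows with $N$. Our simulation never communicates or compares a time.

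### D. Modeling assumptions

Quantization, channel coding and power control are all part of the rule that produces $\mathbf s_{ij}(k)$. The model thus includes the algorithm of [1] on Gaussian links.

An additional additive disturbance of any law is also allowed, provided it is independent of the inputs and of the Gaussian noise. We place it in the shared randomness and let the receiver add it.

Suppose that only the *expected* energy of each node is at most $\sigma^2\mathsf E$. Silence a node before it exceeds $\sigma^2n\mathsf E/\epsilon$. By Markov's inequality, this changes the execution with probability at most $\epsilon$, and Assumption 2 then holds with $n\mathsf E/\epsilon$.

## IV. The random-battery algorithm

Give node $j$ a battery of charge $l\in\{0,\dots,J\}$, so that it falls silent once it has spent at least $l$. Its amplitudes and its likelihood factor become

$$s^{j,l}_t=s_t\,\mathbf 1\{t\in O_j,\ e_j(t-1)<l\},\qquad L_{j,l}=\Lambda(s^{j,l}).$$

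For a vector of charges $\ell\in\{0,\dots,J\}^n$, put $s^\ell=\sum_js^{j,\ell_j}$ and $\mu_\ell=\Lambda(s^\ell)\gamma$. Then $\mu_{(0,\dots,0)}=\gamma$ and, by (2), $\mu_{(J,\dots,J)}=\mu$.

Let the charges be independent, with law

$$p(0)=p(J)=\tfrac13,\qquad p(l)=\tfrac1{3(J-1)}\quad(0<l<J),$$

and write $p(\ell)=\prod_jp(\ell_j)$. The transcript then has law

$$\pi=\sum_\ell p(\ell)\mu_\ell=\Big(\prod_{j\in[n]}F_j\Big)\gamma,\qquad F_j=\sum_{l=0}^Jp(l)L_{j,l}\ \ge\ \tfrac13. \tag{5}$$

Node $j$ can evaluate $F_j(z)$ from the coordinates of $z$ in $I_j\cup O_j$. These are the only coordinates it stores.

The algorithm runs a Markov chain with stationary law $\pi$. Its parameters, for a target error $\epsilon\in(0,1)$, are

$$\lambda=C_0\big(n\ln J+\ln\tfrac1\epsilon\big),\qquad \delta^2=\frac1{2J\lambda},\qquad T=\Big\lceil\frac{100\,n\lambda\,67^nJ^{2n+1}}{\epsilon^2}\Big\rceil,$$

$$H=\lceil2\cdot3^n\lambda\rceil,\qquad Q=\lceil2e^{2n}\lambda\rceil,\qquad M=\lceil3e^{J+\lambda}(\lambda+\ln Q)\rceil .$$

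The constant $C_0\ge1$ is fixed in Appendix C. Note that $\lambda\ge1$.

Let $\xi_i$ be standard Gaussian on $I_i$ and zero elsewhere, and set $y=z+\delta\xi_i$. Write $\gamma_y$ for the conditional law of $z$ given $y$ when $z\sim\gamma$, and $\pi_y$ for that law when $z\sim\pi$. Under $\gamma_y$, the coordinates outside $I_i$ equal those of $y$. The coordinates in $I_i$ are independent Gaussians with mean $y_t/(1+\delta^2)$ and variance $\delta^2/(1+\delta^2)$. By Bayes' rule,

$$\pi_y\ \propto\ \Big(\prod_jF_j\Big)\gamma_y. \tag{6}$$

The *ideal step* $P_i$ draws $y$ from $z$ and then draws a new state from $\pi_y$. The following procedure approximates it. All its Gaussian variables come from the shared randomness, so each node can compute its own coordinates of $y$ and of every candidate.

**Procedure Refresh($i$)**

1. Form $y=z+\delta\xi_i$.
2. Repeat at most $Q$ times:
   - **Proposal step.** Generate $M$ fresh independent candidates $z'\sim\gamma_y$. Node $i$ marks each independently with probability $\min\{1,e^{-J-\lambda}F_i(z')\}$. It sends its neighbors the index of the first marked candidate. If none is marked, it says so and the procedure ends.
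   - **Approval step.** Each $j\in\mathcal N(i)$ independently approves that candidate with probability $\min\{1,F_j(z')/(eF_j(y))\}$.
   - **Update step.** Node $i$ announces whether all neighbors approved. If so, $z\leftarrow z'$ and the procedure ends.

**Algorithm 1: Random-battery simulation**

1. Perform $H$ independent runs of the following:
   - Draw $z\sim\gamma$ from the shared randomness.
   - For $T$ steps, draw a shared uniform $i\in[n]$ and call Refresh($i$).
   - Each node $j$ independently votes yes with probability $L_{j,J}(z)/(3F_j(z))$. The nodes learn along a spanning tree whether the vote is unanimous.
2. Return the final $z$ of the first unanimous run, or of the last run if none is unanimous.

Unused messages are padded, so that the schedule depends only on the shared randomness.

## V. Convergence analysis

### A. Main results

Let $P=\frac1n\sum_iP_i$, and let $\mathcal D(h)=\langle h,(\mathrm{Id}-P)h\rangle_{L^2(\pi)}$ be its Dirichlet form. Two lemmas underlie the simulation, and neither bound involves $N$.

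**Lemma 2 [Poincaré-type inequality].** *For every bounded function $h$,*

$$\big(\mathbb E_\mu|h-\mathbb E_\gamma h|\big)^2\le3nJ\lambda\,(3e^2J^2)^n\,\mathcal D(h).$$

**Lemma 3 [Cost of one step].** *Refresh($i$) sends at most $C^n\lambda(J+\lambda)$ bits. Its transition kernel $\widetilde P_i$ satisfies*

$$\mathbb E_{z\sim\pi}\,\mathrm{TV}\big(\widetilde P_i(z,\cdot),P_i(z,\cdot)\big)\le5ne^{-\lambda}.$$

For a sufficiently large absolute constant $C$, define

$$\Gamma_n(\mathsf E,\epsilon)=C^n\,\frac{(\mathsf E+2)^{2n+2}}{\epsilon^2}\,\ln^4\frac{\mathsf E+2}{\epsilon}.$$

**Theorem 1 [Simulation].** *Consider a Gaussian protocol of energy $\mathsf E$ on $n$ nodes, with any horizon and dimension, and let $\epsilon\in(0,1)$. There is a digital protocol on the same graph, of cost at most $\Gamma_n(\mathsf E,\epsilon)$, after which both ends of each link hold the same vectors $\hat{\mathbf r}_{ij}(1),\dots,\hat{\mathbf r}_{ij}(K)$.*

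*For every tuple of inputs and every value of the original protocol's private and shared randomness, the joint law of all the $\hat{\mathbf r}_{ij}(k)$ is within total variation distance $\epsilon$ of the joint law of all the $\mathbf r_{ij}(k)$.*

For a nonempty proper subset $\mathcal S$ of the nodes, let $\mathcal T_{\mathcal S}$ be the two-party task obtained by merging $\mathcal S$ into one party and its complement into the other.

**Theorem 2 [Equivalence of energy and bits].** *For every task $\mathcal T$, every $\nu\ge0$ and every $\epsilon\in(0,1)$,*

$$\mathsf B(\mathcal T,\nu+\epsilon)\le\Gamma_n\big(\mathsf E(\mathcal T,\nu),\epsilon\big),$$

$$\mathsf E(\mathcal T,\nu+\epsilon)\le2\,\mathsf B(\mathcal T,\nu)\ln\Big(1+\frac{\mathsf B(\mathcal T,\nu)}\epsilon\Big).$$

*Moreover, suppose that a Gaussian protocol solves $\mathcal T$ with failure probability at most $\nu$, and always sends energy at most $\sigma^2\mathsf E$ across the cut $(\mathcal S,\mathcal S^c)$ in each direction. Then, for every $n$,*

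$$\mathsf B(\mathcal T_{\mathcal S},\nu+\epsilon)\le\Gamma_2(\mathsf E,\epsilon).$$

We next relax Assumption 1. With *feedback of variance $\sigma_f^2$*, the transmitter observes, after each iteration and at no cost, the vector $\mathbf r_{ij}(k)$ plus independent Gaussian noise of variance $\sigma_f^2$ per coordinate. The case $\sigma_f=0$ is noiseless feedback, and $\sigma_f=\infty$ means no feedback.

**Theorem 3 [The value of knowing the noise].**

*(a) With feedback of variance $\sigma_f^2>0$, Thm. 1 holds with $\mathsf E$ replaced by $\mathsf E(1+\sigma^2/\sigma_f^2)$ in the cost.*

*(b) For every sufficiently large $q$, there is a class of two-node problems, with linear losses on a probability simplex and coefficients in $\{0,1\}$, that has the following properties.*

- *With noiseless feedback, energy $\mathcal O(q)$ suffices for both nodes to output the same exact minimizer with probability at least $1-2^{-q}$.*
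- *Let $\sigma_f\in(0,\infty]$. Suppose that on every instance, with probability at least $0.9$, a protocol of energy $\mathsf E$ achieves*

$$\max_i f(\hat{\mathbf x}_i)-\min f\le0.01\quad\text{and}\quad\|\hat{\mathbf x}_1-\hat{\mathbf x}_2\|_1\le0.01 .$$

  *Then $\mathsf E(1+\sigma^2/\sigma_f^2)\ge2^{cq}$.*

### B. System design implications

The second inequality of Thm. 2 uses antipodal signals of one fixed amplitude. On a fixed network, binary signaling without power control is therefore optimal in energy up to a polynomial, provided local computation is free.

In the other direction, every lower bound on randomized two-party communication gives a lower bound on the energy crossing a cut. This holds however the bit bound was proved and however long the network runs.

Thm. 3 shows that the distinction drawn in [1], between noise that the transmitter knows and noise that it does not, can be worth an exponential factor. In our example the requirement remains exponential even when $\sigma_f^2=2^{-cq/2}\sigma^2$. An analysis that treats very accurate feedback as perfect can thus underestimate energy exponentially.

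## VI. Proofs sketch

For Lemma 2, follow the true protocol and record each time a node completes a unit of energy. At such a time, the execution so far differs only by a signal of bounded energy from one in which all batteries have already run out. That second execution is a component of $\pi$, and its future is pure noise. Lemma 1 controls the fluctuation of $h$ over this future. Summing over the recorded times connects $\gamma$ to $\mu$. The times appear only in the analysis, so the nodes never need to know them.

Lemma 3 is where Assumption 1 enters. When the coordinates received by node $i$ are perturbed slightly, its own factor $F_i$ may change violently. Node $i$ deals with this alone, by examining many shared candidates and naming one. Every other node has received nothing new, so its amplitudes are unchanged and its factor moves only slightly. The neighbors can then correct the proposal with few rejections. With noiseless feedback, the factors at both ends of a link could change violently at once.

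Thm. 1 follows because the density of the chain has small Dirichlet form after $T$ steps. By Lemma 2 this density is nearly constant under $\mu$, and the final vote extracts the component $\mu$ from $\pi$.

## VII. Additional remarks

**Exponents.** We do not claim that the exponent $6$ for two nodes is optimal. We also do not know whether a bound polynomial in both $n$ and $\mathsf E$ holds. Because the equivalence is polynomial, it does not determine the exact exponent in the power–convergence trade-off of [1].

**Computation.** The simulation evaluates each node's strategy exponentially many times in $\mathsf E$, so it does not preserve the number of subgradient calls. The instances in Thm. 3(b) inherit the very large size of the construction in [15].

**Noise law.** Finite variance alone is not enough for Thm. 1. Under bounded noise, a pulse of constant energy can be detected without error. Its position in a long interval then conveys arbitrarily many bits.

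## VIII. Conclusions

On a fixed network of Gaussian links, anything that can be computed with a given energy can be computed with polynomially many bits, however many iterations the original protocol uses. The reason is that a transmitter does not see the noise on its outgoing links. When it sees that noise exactly, decentralized optimization can become exponentially cheaper.

## Appendix A: Proof of Lemma 2

Let $z\sim\pi$, let $y=z+\delta\xi_i$, and put $\varphi_i(y)=\mathbb E[h(z)\mid y]$. Given $y$, the old and new states of an ideal step are independent with law $\pi_y$. Hence $P_i$ is a self-adjoint, positive semidefinite contraction on $L^2(\pi)$, with $\langle h,P_ih\rangle=\mathbb E\varphi_i(y)^2$. It follows that

$$n\,\mathcal D(h)=\sum_{i\in[n]}\mathbb E_{z\sim\pi}\big(h(z)-\varphi_i(z+\delta\xi_i)\big)^2. \tag{7}$$

### A. Stopping times

For $0\le t\le N$, let

$$\kappa(t)=\big(\lfloor e_1(t)\rfloor,\dots,\lfloor e_n(t)\rfloor\big),$$

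and write $|\ell|=\sum_j\ell_j$. By (2), $\kappa$ is an adapted path in $\{0,\dots,J\}^n$ that starts at zero. Each channel use either leaves it unchanged or raises one coordinate by one.

Let $\rho_m$ be the first $t$ with $|\kappa(t)|=m$, or $N$ if there is none. These are stopping times, and $0=\rho_0\le\dots\le\rho_{nJ+1}=N$. Define

$$h_m=\mathbb E_\gamma[h\mid\mathcal F_{\rho_m}],\qquad A_\ell=\{\kappa(\rho_{|\ell|})=\ell\}\in\mathcal F_{\rho_{|\ell|}}.$$

Then $h_0=\mathbb E_\gamma h$ and $h_{nJ+1}=h$. If no event $A_\ell$ with $|\ell|=m$ occurs, then $\rho_m=\rho_{m+1}=N$ and $h_{m+1}=h_m$. Therefore

$$\mathbb E_\mu|h-\mathbb E_\gamma h|\le\sum_\ell\mathbb E_\mu\big[\mathbf 1_{A_\ell}\,|h_{|\ell|+1}-h_{|\ell|}|\big]. \tag{8}$$

### B. Change of measure

Fix $\ell$ and put $m=|\ell|$. For $t\in O_j$, define

$$v_t=s_t\,\mathbf 1\{\ell_j\le e_j(t-1)<\ell_j+1,\ t\le\rho_{m+1}\}.$$

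The sequence $v$ is predictable, and its support is disjoint from that of $s^\ell$. Since $s_t^2\le1$, each node contributes at most $2$ to $\|v\|^2$. By (3) and (4),

$$\mathbb E_{\mu_\ell}\Lambda(v)^2=\mathbb E_\gamma\big[\Lambda(s^\ell+2v)\,e^{\|v\|^2}\big]\le e^{2n}. \tag{9}$$

Two facts hold on $A_\ell$.

- (i) If $t>\rho_m$, then $e_j(t-1)\ge\ell_j$ for all $j$, so $s^\ell_t=0$.
- (ii) If $t\le\rho_{m+1}$, then $|\kappa(t-1)|\le m$. The path $\kappa$ is monotone and passes through $\ell$, so $e_j(t-1)<\ell_j+1$ for all $j$.

Together they give $s_t\mathbf 1\{t\le\rho_{m+1}\}=s^\ell_t+v_t$ on $A_\ell$. By (3) and (4), the density of $\mu$ with respect to $\gamma$ on $\mathcal F_{\rho_{m+1}}$ equals $\Lambda(s^\ell)\Lambda(v)$ on this event.

Set $x_\ell=\mathbb E_{\mu_\ell}[\mathbf 1_{A_\ell}(h-h_m)^2]$. Conditional Jensen's inequality, followed by Cauchy–Schwarz and (9), gives

$$\begin{aligned}\mathbb E_\mu\big[\mathbf 1_{A_\ell}|h_{m+1}-h_m|\big]
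&=\mathbb E_\gamma\big[\mathbf 1_{A_\ell}\Lambda(s^\ell)\Lambda(v)\,|h_{m+1}-h_m|\big]\\
&\le\mathbb E_{\mu_\ell}\big[\mathbf 1_{A_\ell}\Lambda(v)\,|h-h_m|\big]\\
&\le e^n\sqrt{x_\ell}.\end{aligned} \tag{10}$$

### C. Bounding the conditional variances

Work under $\mu_\ell$ and condition on $\mathcal F_{\rho_m}$. On $A_\ell$, fact (i) shows that the coordinates after $\rho_m$ are independent standard Gaussians. Thus $h_m$ is the conditional mean of $h$.

Condition also on the coordinates of the $\xi_i$ up to time $\rho_m$. Apply Lemma 1 to the remaining coordinates of $z$, with blocks $I_i\cap(\rho_m,N]$. Average over the conditioning and drop the indicator of $A_\ell$. Since $1+\delta^{-2}\le3J\lambda$, we obtain

$$x_\ell\le3J\lambda\sum_{i\in[n]}\mathbb E_{z\sim\mu_\ell}\big(h(z)-\varphi_i(z+\delta\xi_i)\big)^2.$$

The functions $\varphi_i$ do not depend on $\ell$. By (5) and (7),

$$\sum_\ell p(\ell)x_\ell\le3nJ\lambda\,\mathcal D(h).$$

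Moreover, $\sum_\ell p(\ell)^{-1}=(6+3(J-1)^2)^n\le(3J^2)^n$. Combining (8), (10) and Cauchy–Schwarz yields

$$\big(\mathbb E_\mu|h-\mathbb E_\gamma h|\big)^2\le e^{2n}\Big(\sum_\ell p(\ell)^{-1}\Big)\Big(\sum_\ell p(\ell)x_\ell\Big)\le3nJ\lambda(3e^2J^2)^n\,\mathcal D(h).\qquad∎$$

## Appendix B: Proof of Lemma 3

Each of the at most $Q$ proposals costs $\mathcal O(n\log M)$ bits. This gives the stated cost. To bound the error, let $z\sim\pi$ and $y=z+\delta\xi_i$, and put $\beta=e^{-\lambda}$.

### A. Moment bounds

For every $\ell$ and $l$, equations (2)–(4) give

$$\mathbb E_{\mu_\ell}L_{i,l}=\mathbb E_\gamma\big[\Lambda(s^\ell+s^{i,l})\,e^{\langle s^\ell,s^{i,l}\rangle}\big]\le e^J.$$

Hence $\mathbb EF_i(z)\le e^J$.

For $j\ne i$, put $R_j=F_j(z)/F_j(y)$. The vectors $y$ and $z$ agree on $I_j$. By Assumption 1, the amplitudes $s^{j,l}$ are therefore the same at $y$ and at $z$. Consequently,

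$$R_j^{-1}=\sum_{l=0}^J\frac{p(l)L_{j,l}(z)}{F_j(z)}\,\exp\big(\delta\langle s^{j,l},\xi_i\rangle\big).$$

The weights in this sum add up to one, and both functions $x\mapsto x^{\pm2\lambda}$ are convex on $(0,\infty)$. Jensen's inequality gives

$$\mathbb E\big[R_j^{\pm2\lambda}\mid z\big]\le e^{2\lambda^2\delta^2J}=e^\lambda. \tag{11}$$

Given $z$, the ratio $R_j$ depends only on the coordinates of $\xi_i$ in $O_j\cap I_i$. These ratios are thus conditionally independent, and $R_j=1$ if $j\notin\mathcal N(i)$. Write $R=\prod_{j\in\mathcal N(i)}R_j$. Then (6) becomes $\pi_y\propto F_iR\,\gamma_y$.

Call $(z,y)$ *good* if $F_i(z)\le e^{J+\lambda}$ and $R_j\le e$ for all $j\in\mathcal N(i)$. Let $b(y)$ be the conditional probability, given $y$, that the pair is not good. Markov's inequality and (11) give

$$\mathbb E\,b(y)\le n\beta. \tag{12}$$

### B. The procedure without limits

First remove the limits $Q$ and $M$. For fixed $y$, a candidate is marked with probability $\alpha_0=\min\{1,e^{-J-\lambda}F_i\}$. It is then approved with probability $\alpha_1=\prod_{j\in\mathcal N(i)}\min\{1,R_j/e\}$. Thus

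$$\alpha_0\alpha_1=e^{-J-\lambda-|\mathcal N(i)|}F_iR\,\chi,$$

where $0<\chi\le1$, and $\chi=1$ on good pairs.

The output has law $\chi\pi_y/\mathbb E_{\pi_y}\chi$. This law and $\pi_y$ both dominate $\chi\pi_y$, which has mass at least $1-b(y)$. Their total variation distance is therefore at most $b(y)$. By (12), its average is at most $n\beta$.

### C. The effect of the limits

Given $y$, a proposal is approved with probability

$$\frac{\mathbb E_{\gamma_y}[\alpha_0\alpha_1]}{\mathbb E_{\gamma_y}\alpha_0}\ \ge\ e^{-n}\,\frac{\mathbb E_{\gamma_y}[F_iR\chi]}{\mathbb E_{\gamma_y}F_i}\ \ge\ e^{-n}\,\frac{1-b(y)}{\mathbb E_{\pi_y}R^{-1}}. \tag{13}$$

By (12), $\Pr(b(y)>1/2)\le2n\beta$. Markov's and Jensen's inequalities, together with (11) and conditional independence, give

$$\Pr\big(\mathbb E_{\pi_y}R^{-1}>e^n\big)\le e^{-2\lambda n}\,\mathbb ER^{-2\lambda}\le\beta.$$

Outside these two events, (13) is at least $e^{-2n}/2$. All $Q$ proposals then fail with probability at most $\beta$.

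Since $F_i\ge1/3$, every candidate is marked with probability at least $e^{-J-\lambda}/3$. A list of $M$ candidates contains no marked one with probability at most $\beta/Q$. Some list is therefore exhausted with probability at most $\beta$.

The total error is at most $(3n+3)\beta\le5n\beta$. ∎

## Appendix C: Proof of Theorem 1

### A. An ideal run

First replace every call to Refresh($i$) by $P_i$. The initial law $\gamma$ has density $u_0=1/\prod_jF_j\le3^n$ with respect to $\pi$. By reversibility, the state after $\tau$ steps has density $u_\tau=P^\tau u_0\le3^n$.

The spectrum of $P$ lies in $[0,1]$, and $\|u_0\|^2_{L^2(\pi)}=\mathbb E_\gamma u_0\le3^n$. Hence

$$\mathcal D(u_T)\le3^n\max_{0\le x\le1}x^{2T}(1-x)\le\frac{3^n}{2T}.$$

Positive semidefiniteness also gives

$$\mathbb E_\gamma u_T=\langle u_0,P^Tu_0\rangle=1+\langle u_0-1,P^T(u_0-1)\rangle\ge1.$$

Apply Lemma 2 to $u_T$. Since $9e^2<67$, the choice of $T$ yields

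$$\big(\mathbb E_\mu|u_T-\mathbb E_\gamma u_T|\big)^2\le\frac{3nJ\lambda(9e^2J^2)^n}{2T}\le\frac{\epsilon^2}{64}.$$

It follows that

$$\mathbb E_\mu u_T\ge\tfrac12,\qquad \mathbb E_\mu|u_T-\mathbb E_\mu u_T|\le\tfrac\epsilon4. \tag{14}$$

The law of the final state, restricted to a unanimous vote, is the measure

$$u_T\prod_j\frac{L_{j,J}}{3F_j}\ \pi=3^{-n}u_T\,\mu.$$

By (14), the vote is unanimous with probability at least $3^{-n}/2$. Given unanimity, the state has law $u_T\mu/\mathbb E_\mu u_T$, which is within total variation distance $\epsilon/4$ of $\mu$.

All $H$ runs fail with probability at most $e^{-\lambda}$. The ideal algorithm therefore has error at most $\epsilon/4+e^{-\lambda}$.

### B. The actual algorithm

Couple the actual and ideal algorithms step by step until they first differ. Every ideal state has density at most $3^n$ with respect to $\pi$. By Lemma 3, the first difference occurs at any given step with probability at most $5n3^ne^{-\lambda}$. The total error is thus at most

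$$\frac\epsilon4+\big(1+5n3^nHT\big)e^{-\lambda}\le\frac\epsilon4+\frac{C^nJ^{2n+1}\lambda^2}{\epsilon^2}\,e^{-\lambda},$$

where $C$ does not depend on $C_0$. Since $J\ge2$ and $\lambda^2e^{-\lambda}\le3e^{-\lambda/2}$, a sufficiently large absolute constant $C_0$ makes this at most $\epsilon$.

Each vote costs $2(n-1)$ bits. The total cost is at most

$$H\big(T\cdot C^n\lambda(J+\lambda)+2n\big)\le\Gamma_n(\mathsf E,\epsilon).$$

At the end, node $j$ holds $z$ on $I_j\cup O_j$. It converts these coordinates into the vectors $\hat{\mathbf r}$ as in Sec. III-A. The algorithm uses the input and private randomness of node $j$ only in that node's own computations, and the analysis holds for all their values. ∎

## Appendix D: Proof of Theorem 2

For the first inequality, apply Thm. 1 and let each node apply its original output rule to its simulated received signals. The failure probability grows by at most $\epsilon$. Since $\Gamma_n$ is continuous in $\mathsf E$, we may pass to the infimum over protocols.

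For the second, consider a digital protocol of cost $B\ge1$; the case $B=0$ is immediate. Send each bit as $\pm\sigma a$, where $a^2=2\ln(1+B/\epsilon)$, and decode by the sign. A bit is flipped with probability at most $e^{-a^2/2}\le\epsilon/B$. A union bound controls the error, and the energy is at most $Ba^2$.

For the cut-set bound, let one party simulate all nodes in $\mathcal S$ and the other all nodes in $\mathcal S^c$. The noise on internal links becomes private randomness, and the signals crossing the cut are concatenated. The result is a two-node Gaussian protocol of energy $\mathsf E$, to which Thm. 1 applies. ∎

## Appendix E: Proof of Theorem 3

### A. Noisy feedback

Consider one real transmission with amplitude $s$, forward noise $w$ and feedback noise $w_f$. Put

$$\zeta=w+w_f,\qquad \theta=\frac{\sigma^2}{\sigma^2+\sigma_f^2},\qquad w'=w-\theta\zeta.$$

Then $w'$ is Gaussian, independent of $\zeta$, and has variance $\sigma^2\sigma_f^2/(\sigma^2+\sigma_f^2)$.

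Place all the variables $\zeta$ in the shared randomness, and use a channel with noise $w'$ and no feedback. The receiver adds $\theta\zeta$ to its output and obtains $s+w$. The transmitter computes its feedback as $s+\zeta$. This reproduces the original execution exactly. In units of the new noise variance, the energy is $\mathsf E(1+\sigma^2/\sigma_f^2)$. Thm. 1 now gives part (a).

### B. The problem class

The *hidden layers game* [16], [15] is played on a complete rooted tree of arity $A$ and finite depth. Node 1 is given a non-leaf layer of even depth, together with one outgoing edge for every vertex of that layer. Node 2 is given the same kind of data for a layer of odd depth. A leaf is *consistent* with a node if its path from the root uses one of that node's edges. The nodes must output the same leaf, and it must be consistent with both.

We use the following published lower bound.

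> **Theorem (Ganor, Kol and Raz [15]).** For every sufficiently large $q$, there is such a tree with $A=2^{\mathcal O(q)}$ on which every protocol with shared randomness that wins with probability at least $2/3$ on all inputs communicates $2^{\Omega(q)}$ bits.

Let $\mathcal X$ be the simplex of probability vectors on the leaves of this tree. Let $f_i(\mathbf x)$ be the mass that $\mathbf x$ puts on leaves inconsistent with node $i$. The two layers differ, so some leaf is consistent with both nodes, and $\min f=0$.

### C. Upper bound with noiseless feedback

The nodes descend the tree, one layer per iteration. Node 1 transmits at even layers and node 2 at odd layers, using $A$ coordinates, one for each child of the current vertex. Both nodes move to the child whose received coordinate is largest. The transmitter knows this child through the feedback.

At its hidden layer, a node sends amplitude $\sigma\sqrt{\mathsf E}$ on the coordinate of its prescribed edge. All its other amplitudes are zero. Any one competing coordinate exceeds the prescribed one with probability at most $e^{-\mathsf E/4}$. The resulting leaf is therefore consistent with both nodes except with probability $2Ae^{-\mathsf E/4}$.

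Take $\mathsf E=4\ln(2^{q+1}A)=\mathcal O(q)$, and let both nodes output the point mass at that leaf.

### D. Lower bound without noiseless feedback

Apply part (a), or Thm. 1 if $\sigma_f=\infty$, with $\epsilon=0.1$. We obtain a digital protocol of cost at most $\Gamma_2(\mathsf E(1+\sigma^2/\sigma_f^2),0.1)$. Its outputs meet both accuracy requirements with probability at least $0.8$.

The nodes now use correlated sampling [22], which needs no communication. They read a shared sequence of independent pairs $(v,U)$, where $v$ is a uniform leaf and $U$ is uniform on $[0,1]$. Node $i$ outputs the leaf of the first pair with $U\le\hat{\mathbf x}_i(v)$. This leaf has law $\hat{\mathbf x}_i$, and the two nodes choose different pairs with probability at most $\|\hat{\mathbf x}_1-\hat{\mathbf x}_2\|_1$.

When the accuracy requirements hold, the two leaves differ with probability at most $0.01$. The leaf of node 1 is inconsistent with one of the nodes with probability at most $2f(\hat{\mathbf x}_1)\le0.02$. The game is thus won with probability at least $0.8\cdot0.97>2/3$. By the cited theorem,

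$$\Gamma_2\big(\mathsf E(1+\sigma^2/\sigma_f^2),\,0.1\big)\ge2^{\Omega(q)}.$$

Since $\Gamma_2$ grows polynomially in its first argument, $\mathsf E(1+\sigma^2/\sigma_f^2)\ge2^{cq}$ for all sufficiently large $q$. ∎
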